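# The exact step size range of the viscosity subgradient extragradient method for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Constant-step extragradient methods for equilibrium problems are usually analysed under the restriction $\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$, where $c_1,c_2$ are the Lipschitz-type constants of the bifunction. We determine the true range for the viscosity subgradient extragradient method. The bifunction is assumed pseudomonotone on the feasible set and of Lipschitz type on the whole space, with the usual convexity and semicontinuity properties. The method converges to a solution on all such solvable finite-dimensional problems if and only if $2\rho c_1\le1$ and $4\rho^2c_1c_2<1$. When both inequalities are strict, it converges strongly in every real Hilbert space. For bifunctions that are hypomonotone on the whole space, or differentiable in the second variable, we also show that both constants can be replaced by $(1+\sqrt2)\sqrt{c_1c_2}+\min\{c_1,c_2\}$. The factor $1+\sqrt2$ is optimal in the hypomonotone class.

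**Keywords:** equilibrium problem; Lipschitz-type condition; subgradient extragradient method; sharp step size; strong convergence

**Mathematics Subject Classification:** 47H05, 47J25, 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [3] reads
$$\text{find } u^*\in C \text{ with } f(u^*,v)\ge0\quad\forall v\in C.\tag{EP}$$
Its solution set $S$ is assumed nonempty. Write
$$D_f(u,v,w)=f(u,w)-f(u,v)-f(v,w).$$
We use four hypotheses.

- **(a1)** $f$ is pseudomonotone on $C$: for $u,v\in C$, $f(u,v)\ge0$ implies $f(v,u)\le0$.
- **(a2)** $f$ is of Lipschitz type [12] with constants $c_1,c_2>0$:
$$D_f(u,v,w)\le c_1\|u-v\|^2+c_2\|v-w\|^2\quad\forall u,v,w\in\mathcal H.$$
- **(a3)** $f(\cdot,v)$ is sequentially weakly upper semicontinuous on $C$ for each $v\in C$.
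- **(a4)** $f(u,\cdot)$ is convex and subdifferentiable on $\mathcal H$ for each $u\in\mathcal H$.

Korpelevich's extragradient method [10] was carried over to (EP) by Flåm and Antipin [6] and by Tran, Dung and Nguyen [17]. Its iteration is
$$v_n=\arg\min_{v\in C}\{\rho f(u_n,v)+\tfrac12\|u_n-v\|^2\},\qquad u_{n+1}=\arg\min_{v\in C}\{\rho f(v_n,v)+\tfrac12\|u_n-v\|^2\},\tag{1.1}$$
and the analysis in [17] requires
$$0<\rho<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\}.\tag{1.2}$$
Following Censor, Gibali and Reich [4], Hieu [7] used a half-space in the second minimization and added a Halpern step. Rehman, Kumam and Sitthithakerngkiet [14] replaced that step by Moudafi's viscosity step [13]. Both papers retain (1.2). In [14], (a2) is stated on $C$ but applied at iterates that may lie outside $C$. We therefore impose it on $\mathcal H$, as in [9].

Self-adaptive rules such as those of [8] avoid knowledge of $c_1,c_2$, but do not determine which constant steps converge. Sharp parameter ranges are known for some methods for Lipschitz variational inequalities; see [16] for a recent example. Under the stronger product condition $|D_f(u,v,w)|\le L\|u-v\|\|v-w\|$ (see [1]), one can trade $c_1$ against $c_2$ freely. Condition (a2) provides no such rule, and every example in [14] has $c_1=c_2$.

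This suggests a question that, to our knowledge, has not been considered: *do the two constants really play the symmetric roles that (1.2) gives them?* They do not. Under (a1)–(a4), the threshold for the method of [14] is
$$\rho^*=\min\Big\{\frac1{2c_1},\frac1{2\sqrt{c_1c_2}}\Big\}.\tag{1.3}$$

1. The method converges strongly for $\rho<\rho^*$. If $c_1>c_2$, it also converges at $\rho=\rho^*$, provided each $f(u,\cdot)$ is bounded above on bounded sets (Theorem 3.1).
2. It fails on some finite-dimensional problem whenever $\rho>\rho^*$, and also at $\rho=\rho^*$ if $c_1\le c_2$ (Theorem 3.2). The main work is to construct a cycle for every $\rho>1/(2c_1)$, however small $c_2$ is.
3. If $f$ is hypomonotone on $\mathcal H$ or differentiable in its second variable, then (a2) holds with two equal constants of order $\sqrt{c_1c_2}$ (Theorem 3.3). For these classes the threshold has order $1/\sqrt{c_1c_2}$ whichever constant is larger.

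Section 2 collects the tools, and Section 3 contains the algorithm and the three theorems. Consequences follow in Section 4 and examples in Section 5.

## 2. Background

We write $s_+=\max\{s,0\}$ and $\kappa=\sqrt{c_1c_2}$. The normal cone of a convex set $K$ at $v\in K$ is $N_K(v)$, and $\partial_2f(u,v)$ is the subdifferential of $f(u,\cdot)$ at $v$.

**Lemma 2.1** ([2]). *Let $K\subset\mathcal H$ be nonempty, closed and convex, and let $\varphi:\mathcal H\to\mathbb R$ be convex and lower semicontinuous. A point $v\in K$ is the unique minimizer of $\varphi+\frac12\|\cdot-u\|^2$ on $K$ if and only if $u-\omega-v\in N_K(v)$ for some $\omega\in\partial\varphi(v)$. In that case*
$$\varphi(w)-\varphi(v)\ge\langle u-v,w-v\rangle\quad\forall w\in K.$$

**Lemma 2.2** ([15]). *Let $s_n\ge0$, $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nr_n$. Suppose that $\limsup_k r_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

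**Lemma 2.3.** *Under (a1), (a3) and (a4), $S=\{p\in C:f(v,p)\le0\ \forall v\in C\}$. In particular, $S$ is closed and convex.*

*Proof.* This is Minty's argument. One inclusion is (a1). Let $p$ belong to the right-hand side, let $v\in C$, and put $v_\theta=p+\theta(v-p)$. Convexity gives $0=f(v_\theta,v_\theta)\le\theta f(v_\theta,v)$ for $0<\theta\le1$. Letting $\theta\downarrow0$ and using (a3) gives $f(p,v)\ge0$. ∎

**Lemma 2.4.** *For $q\in\mathbb N$, the weights $\lambda_j=\frac2q(1-\frac j{q+1})$, $1\le j\le q$, are positive, have sum $1$, and satisfy $\sum_j\lambda_j\cos j\theta\ge-1/q$ for all $\theta$.*

The last assertion is the nonnegativity of the Fejér kernel $1+q\sum_j\lambda_j\cos j\theta$.

## 3. Main results

Let $g:\mathcal H\to\mathcal H$ be a contraction with constant $\xi\in[0,1)$.

**Algorithm 1** (the viscosity subgradient extragradient method of [14])

**Step 0:** Take $u_0\in C$, $\rho>0$ and $\chi_n\in(0,1)$ with $\chi_n\to0$ and $\sum\chi_n=\infty$.

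**Step 1:** Find $v_n=\arg\min_{v\in C}\{\rho f(u_n,v)+\frac12\|u_n-v\|^2\}$.

**Step 2:** Take $\omega_n\in\partial_2f(u_n,v_n)$ with $u_n-\rho\omega_n-v_n\in N_C(v_n)$. Put
$$\mathcal H_n=\{w:\langle u_n-\rho\omega_n-v_n,w-v_n\rangle\le0\},\qquad t_n=\arg\min_{v\in\mathcal H_n}\{\rho f(v_n,v)+\tfrac12\|u_n-v\|^2\}.$$

**Step 3:** Put $u_{n+1}=\chi_ng(u_n)+(1-\chi_n)t_n$ and return to Step 1.

**Remark 3.1.** The required $\omega_n$ exists by Lemma 2.1, and it ensures $C\subset\mathcal H_n$. We omit the stopping test $u_n=v_n$ because we study the whole sequence.

**Theorem 3.1.** *Let (a1)–(a4) hold and let $4\rho^2c_1c_2<1$. Suppose that either*

1. *$2\rho c_1<1$; or*
2. *$2\rho c_1=1$ and each $f(u,\cdot)$ is bounded above on bounded sets, as is automatic in finite dimensions.*

*Then the sequence $\{u_n\}$ of Algorithm 1 converges strongly to the unique point $u^*=P_Sg(u^*)$.*

*Proof.* Put $x_n=\|u_n-v_n\|$ and $y_n=\|v_n-t_n\|$. We follow the scheme of [7, 14], but apply (a2) at an intermediate point of $[v_n,t_n]$.

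**Claim 1:** For every $\theta\in(0,1]$ and $z\in C$,
$$\|t_n-z\|^2\le\|u_n-z\|^2-\Big(1-\frac{2\rho c_1}\theta\Big)x_n^2-(1-2\rho c_2\theta)y_n^2+2\rho f(v_n,z).\tag{3.1}$$

The point $w=v_n+\theta(t_n-v_n)$ belongs to $\mathcal H_n$, and $f(v_n,w)\le\theta f(v_n,t_n)$. The definition of $\mathcal H_n$, the subgradient inequality and (a2) give
$$\theta\langle u_n-v_n,t_n-v_n\rangle\le\rho\big(f(u_n,w)-f(u_n,v_n)\big)\le\rho\theta f(v_n,t_n)+\rho c_1x_n^2+\rho c_2\theta^2y_n^2.\tag{3.2}$$
Lemma 2.1, applied to $t_n$, gives
$$\|t_n-z\|^2\le\|u_n-z\|^2-\|u_n-t_n\|^2+2\rho\big(f(v_n,z)-f(v_n,t_n)\big).\tag{3.3}$$
Since $2\langle u_n-v_n,t_n-v_n\rangle=x_n^2+y_n^2-\|u_n-t_n\|^2$, inequalities (3.2) and (3.3) yield (3.1).

Now fix $\theta=\min\{1,\sqrt{c_1/c_2}\}$. Then $1-2\rho c_2\theta>0$. The number $1-2\rho c_1/\theta$ is positive under assumption 1 and zero under assumption 2.

**Claim 2:** The sequence converges strongly.

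The point $u^*$ exists by Lemma 2.3 and Banach's fixed point theorem. Since $f(v_n,u^*)\le0$, (3.1) gives $\|t_n-u^*\|\le\|u_n-u^*\|$. Hence
$$\|u_{n+1}-u^*\|\le(1-(1-\xi)\chi_n)\|u_n-u^*\|+\chi_n\|g(u^*)-u^*\|.$$
Thus $\{u_n\}$ and $\{t_n\}$ are bounded, and so is $\{v_n\}$ by (3.1). With $s_n=\|u_n-u^*\|^2$, convexity of $\|\cdot\|^2$ gives
$$s_{n+1}\le(1-(1-\xi)\chi_n)s_n+2\chi_n\langle g(u^*)-u^*,u_{n+1}-u^*\rangle\tag{3.4}$$
and $s_{n+1}\le\|t_n-u^*\|^2+O(\chi_n)$.

Restrict $n$ to a subsequence along which $\liminf(s_{n+1}-s_n)\ge0$. Then $s_n-\|t_n-u^*\|^2\to0$, so $y_n\to0$. Under assumption 1, also $x_n\to0$.

Under assumption 2, condition (a2) gives
$$f(v_n,w)\le f(u^*,w)+c_1\|v_n-u^*\|^2+c_2\|u^*-w\|^2.$$
There is therefore an $M>0$ with $f(v_n,w)\le M$ whenever $\|w-v_n\|\le1$. Convexity and $f(v_n,v_n)=0$ imply $f(v_n,t_n)\ge-My_n$. Now (3.3) with $z=u^*$ gives $\|u_n-t_n\|\to0$, so again $x_n\to0$.

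In both cases (3.1) shows that $\liminf f(v_n,z)\ge0$ for every $z\in C$. By (a3), all weak cluster points of this subsequence of $\{v_n\}$ lie in $S$. Since $u_{n+1}-v_n\to0$ and $u^*=P_Sg(u^*)$,
$$\limsup\langle g(u^*)-u^*,u_{n+1}-u^*\rangle\le0.$$
Lemma 2.2, applied to (3.4), finishes the proof. ∎

**Theorem 3.2.** *Let $c_1,c_2,\rho>0$ satisfy $4\rho^2c_1c_2\ge1$ or $2\rho c_1>1$. Then there are a finite-dimensional problem satisfying (a1)–(a4), with $S\ne\emptyset$, and a run of Algorithm 1 with constant $g$, such that $\liminf\operatorname{dist}(u_n,S)>0$.*

*Proof.* **Case 1: $4\rho^2c_1c_2\ge1$.** We use the familiar scalar example $C=\mathcal H=\mathbb R$, $f(u,w)=2\kappa u(w-u)$. It is monotone, $S=\{0\}$, and $D_f(u,v,w)=2\kappa(u-v)(w-v)$, so (a1)–(a4) hold. Here $t_n=(1-2\rho\kappa+4\rho^2\kappa^2)u_n$, and the factor is at least $1$. With $g\equiv1$ and $u_0=1$, we get $u_n\ge1$ for all $n$.

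**Case 2: $2\rho c_1>1$.** By rescaling $f$, we may suppose that $\rho=1$, $c_1>\frac12$ and $c_2>0$.

On $C$, our bifunction will have the sign of a slow rotation. Just outside $C$, the function $f(v_n,\cdot)$ will drop by slightly more than $\frac12$, while $f(u_n,\cdot)$ will not. Suitable kinks allow this discrepancy to be charged to $c_1$ alone.

*Constants.* Fix $\frac12<c<\min\{c_1,1\}$. Choose $\delta\in(0,\frac16)$ and $q\in\mathbb N$ so that
$$h=c(1-2\delta)^2\quad\text{and}\quad k=h-2\delta\quad\text{satisfy}\quad k-\delta>\tfrac12(1+\tfrac1q).\tag{3.5}$$
Note that $h+\delta<1$. Let $N$ be a sufficiently large integer, and put
$$R=N/(2\pi),\qquad \eta=R^{-1/8}.$$
Constants in $O(\cdot)$ depend only on $c,\delta,q$. Indices of the objects constructed below are taken modulo $N$.

*The cycle.* Let $\mathcal H=\mathbb C^q\oplus\mathbb R^N$, regarded as a real Euclidean space, and let $(e_n)$ be the standard basis of $\mathbb R^N$. Put
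$$z_n(u)=\langle u,e_n\rangle/\eta,\qquad z=(z_n)_n,\qquad Z=\sum_nz_n.$$
Let $B$ multiply the $j$th complex coordinate by $\mathrm ij/R$ and annihilate $\mathbb R^N$. Then $B^*=-B$ and $\|B\|=q/R$. With the weights of Lemma 2.4, define
$$a_n=\big(R\sqrt{\lambda_j}\,j^{-1}e^{\mathrm ijn/R}\big)_{j=1}^q,\qquad d_n=Ba_n.$$
These vectors satisfy
$$\|d_n\|=1,\quad\langle d_n,a_n\rangle=0,\quad\langle d_m,d_n\rangle\ge-\tfrac1q,\quad a_{n+1}=e^Ba_n=a_n+d_n+\tfrac12Bd_n+O(R^{-2}).\tag{3.6}$$
Set
$$\bar u_n=a_n+\eta e_n,\qquad\bar v_n=(1-R^{-3})(a_n+d_n),\qquad C=\operatorname{conv}\{\bar v_n\}\subset\mathbb C^q.$$
The points $\bar v_n$ have equal norms and mean zero. Their first coordinates show that their mutual distances exceed $2r$, where $r=\sqrt{\lambda_1}/3$. Hence the functions $\beta_n(u)=(1-\|u-\bar v_n\|/r)_+$ have disjoint supports.

*The bifunction.* Define
$$A(u,w)=-\langle Bu,w\rangle=-\langle Bu,w-u\rangle,\qquad W(u)=\eta\sum_n\beta_n(u)(e_n-e_{n+1}),$$
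$$\psi_n(w)=\tfrac12\langle Bd_n,w\rangle+R^{-3/2}\|w-\bar u_{n+1}\|,\qquad\Theta(u,w)=\sum_n\beta_n(u)\big(\psi_n(w)-\psi_n(u)\big).$$
The map $W$ is $O(\eta)$-Lipschitz, and each $\psi_n$ is $O(1/R)$-Lipschitz. Introduce the affine functions
$$\tau_n=\langle d_n,\cdot\rangle,\qquad\phi_n=\tau_n+z_n-1,\qquad b_n=h+\tfrac\delta2-z_n/\delta,$$
$$L_n=(h-\delta)\sum_{m\ne n}z_m+\delta(1-z_n),\qquad\ell=kZ-k+\delta,$$
and the continuous functions
$$o_n=R^{-1/2}\|\cdot-\bar u_n\|,\qquad V_n=c(1-2\delta-\tau_n)_+^2,$$
$$G_n=\max\big\{b_n,\min\{h,\max\{V_n,o_n\}\}\big\},\qquad E_n=\min\big\{h,\max\{b_n,-\phi_n/\delta,o_n\}\big\}.$$
Let $F$ be the pointwise maximum of the following $2N+2$ pieces:
$$\begin{aligned}
F_0(u,w)&=\delta^{-1}\max\big\{0,\ A(u,w),\ \max_n[A(u,w)+z_n(u)-z_n(w)]\big\}+\eta^2\|z(u)\|\|w-u\|,\\
F_1(u,w)&=\ell(w)-\ell(u)_++\Theta(u,w),\\
P_n(u,w)&=b_n(w)-G_n(u),\\
Q_n(u,w)&=L_n(w)-\max\{E_n(u),L_n(u)\}.
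\end{aligned}$$
Then $F\ge0$ and $F(u,u)=0$. Finally, put
$$f(u,w)=A(u,w)+\langle W(u),w-u\rangle-k\big(Z(w)-Z(u)\big)+F(u,w).\tag{3.7}$$
This bifunction is continuous, convex in $w$ and zero on the diagonal. Thus (a3) and (a4) hold.

**Claim 1:** Condition (a1) holds and $0\in S$.

Let $u,w\in C$, so that $z(u)=z(w)=0$. Then $F_0(u,w)=A(u,w)_+/\delta$ and $P_n(u,w)\le0$. Also $E_n(u)=h$, so $Q_n(u,w)=\delta-h<0$.

If $\beta_n(u)>0$, then $Bu=d_n+O(1/R)$. Moreover, $Bw$ lies within $O(1/R)$ of a convex combination of the $d_m$, and $\|w-u\|=O(R)$. By (3.6),
$$\psi_n(w)-\psi_n(u)\le\tfrac12\langle d_n,Bu-Bw\rangle+O(R^{-1/2})\le\tfrac12(1+\tfrac1q)+O(R^{-1/2}).$$
Hence $F_1(u,w)<0$ by (3.5). Consequently $f=A+A_+/\delta$ on $C\times C$. This has the sign of the antisymmetric function $A$, which proves (a1). Since $0\in C$ and $A(0,\cdot)=0$, we have $0\in S$.

**Claim 2:** Condition (a2) holds on $\mathcal H$.

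Fix $u,v,w\in\mathcal H$ and write $x=\|u-v\|$, $y=\|v-w\|$. The first three terms of (3.7) contribute $O(\eta)xy$ to $D_f$. As $c<c_1$, it suffices to show that every piece $\Pi$ satisfies
$$\Pi(u,w)\le F(u,v)+F(v,w)+cx^2+O(\eta)(x^2+y^2).\tag{3.8}$$

*The piece $F_0$.* The function $e\mapsto F_0(u,u+e)$ is sublinear, and
$$|F_0(u,u+e)-F_0(v,v+e)|\le\Big(\frac q{\delta R}+\eta\Big)x\|e\|.$$
Writing $w-u=(v-u)+(w-v)$ gives (3.8).

*The piece $F_1$.* We have $|\Theta(u,v)|=O(1/R)x$ and
$$D_\Theta(u,v,w)=\sum_n(\beta_n(u)-\beta_n(v))(\psi_n(w)-\psi_n(v))=O(1/R)xy,$$
because at most two terms are nonzero. Therefore
$$F_1(u,w)\le F_1(v,w)+\max\{F_1(u,v),\Theta(u,v)\}+O(1/R)xy.$$
It remains to bound $\Theta(u,v)$.

If $Z(u)\ge\frac14$, then $\|z(u)\|\ge1/(4\sqrt N)$. Hence $F_0(u,v)\ge R^{-1/4}x/(4\sqrt N)\ge\Theta(u,v)$.

If $Z(u)<\frac14$, then $\ell(u)<-\frac14$. We may assume $F_1(u,w)>0$, since otherwise (3.8) is trivial. The function $F_1(u,\cdot)$ equals $\ell(u)$ at $u$ and is $O(\sqrt R/\eta)$-Lipschitz. Thus $1\le O(\sqrt R/\eta)(x+y)$, which gives $\Theta(u,v)\le O(\eta^3)x(x+y)$. In either case (3.8) follows.

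*A local estimate.* Suppose that $b_n(u)<h$ and $o_n(u)<h$. Then $z_n(u)>\delta^2/2$ and $\|u-\bar u_n\|<\sqrt R$. Since $B\bar u_n=d_n$,
$$A(u,v)\ge\tau_n(u)-\tau_n(v)-qR^{-1/2}x.$$
The last term of $F_0(u,v)$ is at least $\frac12\delta^2R^{-1/4}x\ge(q/\delta)R^{-1/2}x$. It follows that
$$F_0(u,v)\ge\max\Big\{0,\ \frac{\tau_n(u)-\tau_n(v)}\delta,\ \frac{\phi_n(u)-\phi_n(v)}\delta,\ o_n(v)-o_n(u)\Big\}.\tag{3.9}$$

*The pieces $P_n$.* It suffices to show that $G_n(v)-G_n(u)\le F(u,v)$. If $G_n(v)=b_n(v)$, the left-hand side is $P_n(u,v)$. Otherwise $G_n(v)\le h$, and we may assume $G_n(u)<h$. Then (3.9) applies, and $G_n(u)\ge\max\{V_n(u),o_n(u)\}$. As a function of $\tau_n$, $\min\{h,V_n\}$ is nonincreasing and $2$-Lipschitz. By (3.9), both $\min\{h,V_n(v)\}$ and $o_n(v)$ are therefore at most $G_n(u)+F_0(u,v)$, as required.

*The pieces $Q_n$.* We have
$$Q_n(u,w)-Q_n(v,w)\le\max\{E_n(v)-E_n(u),\,Q_n(u,v)\}.$$
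So it suffices to prove
$$E_n(v)\le E_n(u)+F(u,v)+cx^2.\tag{3.10}$$
We may assume $E_n(u)<h$. Then $E_n(u)=\max\{b_n(u),-\phi_n(u)/\delta,o_n(u)\}$, and (3.9) gives
$$\max\{-\phi_n(v)/\delta,\,o_n(v)\}\le E_n(u)+F_0(u,v).$$
We may thus also assume that $E_n(v)$ exceeds this maximum. Then $0<E_n(v)\le b_n(v)$ and $\phi_n(v)>-\delta$. Consequently $z_n(v)<\delta$ and $\tau_n(v)>1-2\delta$, whence
$$V_n(u)\le c\big(\tau_n(v)-\tau_n(u)\big)^2\le cx^2.$$
Since $G_n(u)\le E_n(u)+V_n(u)$, we obtain
$$E_n(v)\le b_n(v)=P_n(u,v)+G_n(u)\le F(u,v)+E_n(u)+cx^2.$$
This proves (3.10) and Claim 2.

**Claim 3:** For every input $u$ sufficiently close to $\bar u_n$, Steps 1 and 2 return $\bar v_n$ and $\bar u_{n+1}$.

We have $A(\bar u_n,\bar v_n)=-1+R^{-3}$, $G_n(\bar u_n)=h$ and $E_n(\bar u_n)=L_n(\bar u_n)=0$. Also $L_m(\bar u_n)=h$ for $m\ne n$. At $(\bar u_n,\bar v_n)$ the pieces therefore satisfy
$$F_0=O(\eta^2),\quad F_1<0,\quad P_m\le\tfrac\delta2\ \ (\text{all }m),\quad Q_m<0\ \ (m\ne n),\quad Q_n=\delta.$$
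Hence $F=Q_n$ near this pair. For $u$ near $\bar u_n$, the function $f(u,\cdot)$ is affine near $\bar v_n$, with gradient
$$\omega(u)=-Bu+W(u)+\eta^{-1}\Big(\delta\sum_{m\ne n}e_m-(k+\delta)e_n\Big).$$
Put $\nu(u)=u-\omega(u)-\bar v_n$. The $\mathbb C^q$-component of $\nu(\bar u_n)$ is $R^{-3}(a_n+d_n)$, a positive multiple of $\bar v_n$. Since the $\bar v_m$ are distinct and have equal norms,
$$\langle\nu(\bar u_n),\bar v_m-\bar v_n\rangle<0\quad(m\ne n).$$
Moreover,
$$\langle\nu(\bar u_n),\bar u_{n+1}-\bar v_n\rangle=-\delta+O(\eta^2)<0.$$
These strict inequalities persist for $u$ near $\bar u_n$. By Lemma 2.1, Step 1 returns $\bar v_n$. The subgradient in Step 2 is unique, and the resulting half-space contains $\bar u_{n+1}$.

Next, $\bar u_{n+1}-\bar v_n=\eta e_{n+1}+O(1/R)$ by (3.6), and $L_m(\bar u_{n+1})\le h=E_m(\bar v_n)$ for all $m$. At $(\bar v_n,\bar u_{n+1})$ we thus have
$$F_0=O(1/R),\qquad P_m\le0,\qquad Q_m\le0,\qquad F_1=\delta+O(1/R).$$
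For $w$ near $\bar u_{n+1}$, it follows that
$$f(\bar v_n,w)=\langle-B\bar v_n+\eta(e_n-e_{n+1}),w\rangle+\psi_n(w)+\text{const}.$$
Hence $\partial_2f(\bar v_n,\bar u_{n+1})$ is the ball of radius $R^{-3/2}$ centred at
$$-B\bar v_n+\tfrac12Bd_n+\eta(e_n-e_{n+1})=\bar u_n-\bar u_{n+1}+O(R^{-2}).$$
This ball contains $u-\bar u_{n+1}$ for all $u$ near $\bar u_n$. So $\bar u_{n+1}$ minimizes $f(\bar v_n,\cdot)+\frac12\|\cdot-u\|^2$ on $\mathcal H$, and therefore on the half-space. Claim 3 is proved.

To finish, choose $\varepsilon>0$ such that Claim 3 applies within distance $\varepsilon$ of every $\bar u_n$. Take $g\equiv\bar u_1$ and $u_0=\bar v_0$. Choose $\chi_0$ so close to $1$ that $\|u_1-\bar u_1\|<\varepsilon$. For $n\ge1$, let $\chi_n=\chi/n$, where $\chi\in(0,1)$ satisfies $\chi\operatorname{diam}\{\bar u_m\}<\varepsilon$. Induction gives
$$v_n=\bar v_n,\qquad t_n=\bar u_{n+1}\qquad(n\ge1).$$
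Thus $u_n-\bar u_n\to0$, while $\operatorname{dist}(\bar u_n,C)\ge\eta$. ∎

**Remark 3.2.** In Case 2 the feasible iterates also cycle through non-solutions, since $A(\bar v_n,\bar v_{n+1})=-1+O(1/R)$.

The bifunction (3.7) has a kink along the diagonal. The next theorem shows that some such irregularity is necessary when $c_2$ is small.

**Theorem 3.3.** *Let (a2) and (a4) hold, together with one of the following conditions:*

- **(b1)** *$f$ is hypomonotone: for some $\mu\ge0$, $f(u,v)+f(v,u)\le\mu\|u-v\|^2$ for all $u,v\in\mathcal H$;*
- **(b2)** *for every $u\in\mathcal H$, $f(u,\cdot)$ is Gâteaux differentiable at $u$.*

*Then (a2) also holds with both constants equal to*
$$\bar c=(1+\sqr2)\sqrt{c_1c_2}+\min\{c_1,c_2\}.$$

*Proof.* We subdivide a segment, in the spirit of the sewing lemma [5], using a splitting ratio adapted to $c_1/c_2$.

Fix $u,v,w$ with $x=\|u-v\|>0$, and put $y=\|v-w\|$. For $n\in\mathbb N$, let $\sigma=x/n$ and $p_i=v+\frac in(u-v)$, $i\in\mathbb Z$. Let $T(i,j)$ be the sum of $f$ over the consecutive grid steps leading from $p_i$ to $p_j$. Set $\Sigma_n=T(0,n)+T(n,0)$.

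**Claim 1:** $\liminf\Sigma_n\le0$.

Under (b1), $\Sigma_n\le\mu x^2/n$. Under (b2), let $\mathcal G(u)$ be the gradient of $f(u,\cdot)$ at $u$, and put $\alpha_i=f(p_i,p_{i+1})$. Convexity and (a2) give
$$2\alpha_i\le f(p_i,p_{i+2})\le\alpha_i+\alpha_{i+1}+(c_1+c_2)\sigma^2.$$
Hence $T(0,n)\le n\alpha_n+(c_1+c_2)x^2$, where $n\alpha_n\to\langle\mathcal G(u),u-v\rangle$. Exchanging $u$ and $v$ and adding, we get
$$\limsup\Sigma_n\le\langle\mathcal G(u)-\mathcal G(v),u-v\rangle+2(c_1+c_2)x^2=:M.$$
Apply this bound to $m$ equal subsegments. The inner products telescope, so $\limsup_n\Sigma_{mn}\le M/m$. Since $m$ is arbitrary, the claim follows.

**Claim 2:** With $\varepsilon=(\sqrt{c_1}+\sqrt{c_2})^2\sigma^2$, for $0\le i,j\le n$,
$$f(p_i,p_j)\le T(i,j)+\kappa(i-j)^2\sigma^2+(|i-j|-1)\varepsilon\qquad(i\ne j),\tag{3.11}$$
$$f(p_j,w)-f(v,w)\le T(j,0)+\kappa\big((j\sigma+y)^2-y^2\big)+c_2y^2+j\varepsilon,\tag{3.12}$$
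$$-f(p_j,v)\le T(0,j)+(\kappa+c_2)j^2\sigma^2+j\varepsilon.\tag{3.13}$$

All three follow by induction from the identity
$$c_1d^2+c_2s^2=2\kappa ds+\Delta^2,\qquad\Delta=\sqrt{c_1}\,d-\sqrt{c_2}\,s.$$
Transferring one grid step from $d$ to $s$ lowers $\Delta$ by $\sqrt\varepsilon$.

Inequality (3.11) is clear for $|i-j|=1$. Otherwise, some interior grid point divides the path from $p_i$ to $p_j$ into lengths $d,s$ with $\Delta^2\le\varepsilon$. Apply (a2) at that point and the induction hypothesis to both parts.

Inequality (3.12) is clear for $j=0$. For $0\le i<j$, put $d=(j-i)\sigma$ and $s=i\sigma+y\ge\|p_i-w\|$. By (a2) and (3.11),
$$f(p_j,w)\le f(p_i,w)+T(j,i)+\kappa(d^2+2ds)+\Delta^2+(j-i-1)\varepsilon.$$
If $\Delta<0$ at $i=0$, take $i=0$ and use $\Delta^2\le c_2y^2$. Otherwise, since $\Delta<0$ at $i=j$, some $i\in\{0,\dots,j-1\}$ has $\Delta^2\le\varepsilon$. Apply the induction hypothesis at that $i$.

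Inequality (3.13) is also clear for $j=0$. For $j\ge1$, choose $0\le i<j$ so that $d=(j-i)\sigma$ and $s=i\sigma$ give $\Delta^2\le\varepsilon$. Condition (a2) for $(p_i,p_j,v)$, together with (3.11) and induction, gives
$$\begin{aligned}
-f(p_j,v)&\le-f(p_i,v)+f(p_i,p_j)+c_1d^2+c_2(d+s)^2\\
&\le T(0,j)+\kappa(d^2+s^2)+c_1d^2+c_2s^2+c_2(d+s)^2+(j-1)\varepsilon\\
&\le T(0,j)+(\kappa+c_2)(d+s)^2+j\varepsilon.
\end{aligned}$$
This proves Claim 2.

Add (3.12) and (3.13) at $j=n$. Since $n\varepsilon\to0$, Claim 1 yields
$$D_f(u,v,w)\le2\kappa x(x+y)+c_2(x^2+y^2)\le\big((1+\sqrt2)\kappa+c_2\big)(x^2+y^2).$$
For $x=0$ this is trivial.

Finally, the transpose $(u,v)\mapsto f(v,u)$ satisfies (a2) with the constants exchanged and has the same sums $\Sigma_n$. Claim 2 did not use convexity, so it applies to the transpose. This gives the last bound with $c_1$ in place of $c_2$. ∎

## 4. Applications

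The argument of Theorem 3.1 also enlarges the range for the original method of [17].

**Corollary 4.1.** *Assume (a1), (a3) and (a4), and assume (a2) only for triples in $C$. If $0<\rho<\rho^*$ and $u_0\in C$, then the sequence (1.1) converges weakly to a point of $S$.*

*Proof.* The derivation of (3.1), with $t_n=u_{n+1}$, now uses only points of $C$. Hence $\{u_n\}$ is Fejér monotone with respect to $S$, and $x_n,y_n\to0$. By (3.1) and (a3), every weak cluster point lies in $S$. A Fejér monotone sequence with this property converges weakly to a point of $S$ [2]. ∎

Theorem 3.3 concerns the bifunction alone. Under its hypotheses, $\bar c$ may replace both constants in any convergence theorem based on (a2). For Algorithm 1 this gives the following.

**Corollary 4.2.** *Assume (a1)–(a4) and either (b1) or (b2). Then Algorithm 1 converges strongly to $u^*=P_Sg(u^*)$ whenever*
$$0<\rho<\max\Big\{\rho^*,\frac1{2\bar c}\Big\},$$
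*and in particular whenever $0<\rho\le1/(6\sqrt{c_1c_2})$. In both classes it can fail for every $\rho\ge1/(2\sqrt{c_1c_2})$.*

*Proof.* Combine Theorems 3.1 and 3.3. If $c_1\le4c_2$, then $\rho^*\ge1/(4\kappa)$. Otherwise $\bar c<(\frac32+\sqrt2)\kappa<3\kappa$. The scalar example in Theorem 3.2 satisfies both (b1) and (b2). ∎

## 5. Illustrations

The first example shows that Theorem 3.1 cannot be recovered from (1.2) by choosing the constants more carefully.

**Example 5.1.** Let $\mathcal H=\mathbb R$, $C=[0,\infty)$, $\lambda(u)=\min\{1,(1-u)_+\}$ and
$$f(u,w)=w-u+u_+(w-u)_++\tfrac12\lambda(u)(w-u_+)_+^2.$$
This bifunction is continuous, convex in $w$, and has the sign of $w-u$. Thus (a1), (a3) and (a4) hold, and $S=\{0\}$.

The slopes of $f(u,\cdot)$ at $w$ lie in $[1,1+w_+]$. Also, $f(v,w)=w-v$ for $w\le v$, and $f(v,w)\ge(1+v_+)(w-v)$ for $w\ge v$. Integration gives $D_f(u,v,w)\le\frac12(w-v)^2$. So (a2) holds with $c_2=\frac12$ and every $c_1>0$, and Theorem 3.1 permits *every* $\rho>0$.

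On the other hand, $D_f(0,1,w)=\frac12(w-1)^2$ for $w\ge1$. Every admissible pair therefore has $c_2\ge\frac12$, and (1.2) never permits $\rho\ge1$.

The second example shows that the factor $1+\sqrt2$ in Theorem 3.3 is optimal under (b1).

**Example 5.2.** On $\mathbb R^2$, let
$$\Phi(u,w)=|w_2+u_1^2-2u_1w_1|=|w_2-w_1^2+(u_1-w_1)^2|,\qquad f(u,w)=\Phi(u,w)-\Phi(u,u).$$
Here $\Phi$ is the prox-linear model [11] of the function $|w_2-w_1^2|$. Conditions (a4) and (b1) hold, the latter with $\mu=2$. With $x=\|u-v\|$ and $y=\|v-w\|$,
$$\Phi(u,w)-\Phi(v,w)\le x^2+2xy,\qquad\Phi(v,v)-\Phi(u,v)\le x^2.$$
Thus (a2) holds with $(c_1,c_2)=(2+1/\varepsilon,\varepsilon)$ for every $\varepsilon>0$. As $\varepsilon\downarrow0$, we have $\sqrt{c_1c_2}\to1$ and $\min\{c_1,c_2\}\to0$.

Now take $u=(-r,0)$, $v=(0,-r^2)$ and $w=(\theta r,0)$, with $\theta=\sqrt2-1$. Then
$$\frac{D_f(u,v,w)}{x^2+y^2}=\frac{2(1+\theta)}{1+\theta^2+2r^2}\longrightarrow1+\sqrt2\qquad(r\downarrow0).$$
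No smaller factor is possible, even if $\min\{c_1,c_2\}$ is multiplied by an arbitrary constant.

**Table 1.** Step size bounds for three pairs of constants.

| $(c_1,c_2)$ | Classical bound (1.2) | Exact threshold $\rho^*$ | Sufficient bound under (b1) or (b2) |
|---|---|---|---|
| $(1,1)$ | $0.5$ | $0.5$ | $0.5$ |
| $(1,100)$ | $0.005$ | $0.05$ | $0.05$ |
| $(100,1)$ | $0.005$ | $0.005$ | $0.0198\ldots$ |

## 6. Conclusion

Under (a1)–(a4), the step size threshold of Algorithm 1 is $\min\{1/(2c_1),1/(2\sqrt{c_1c_2})\}$. The classical bound $1/(2c_1)$ cannot be raised, whereas $1/(2c_2)$ can be replaced by $1/(2\sqrt{c_1c_2})$. Hypomonotonicity or differentiability makes the threshold symmetric in the two constants up to a factor of three.

Our cycle uses the half-space step to leave $C$. It therefore does not settle the threshold for $c_1>c_2$ in method (1.1), or in Algorithm 1 when $f$ is pseudomonotone on all of $\mathcal H$. For $c_1>c_2$, we also leave open the exact threshold under (b1) or (b2), and the endpoint $\rho=1/(2c_1)$ in infinite dimensions without the boundedness assumption.
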